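\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\bm{b}}
\newcommand{\T}{\intercal}

\begin{document}

\title{Minimax Exponents for Interactive Q-learning\\ with Any Number of Randomized Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Interactive $Q$-learning estimates a two-stage treatment regime by modeling the distribution of the second-stage treatment contrast given the first stage. We determine what smoothness of this distribution is worth, without parametric models and for any fixed number of stages. We assume that binary treatments are assigned by fair coins, that covariate densities are bounded above and below, that the contrasts are H\"older smooth, and that each contrast has a H\"older density near zero given the past. For all values of the smoothness indices, taken as known, we find the minimax exponent for estimating the contrast at each stage and for estimating the optimal threshold-exceedance probability. With regularity in the threshold, we do the same for the optimal quantile. Stages do not compound: each exponent is set by the stage in question or by the single hardest later stage. This gives a sharp boundary for estimating an early contrast as fast as if the later optimal rules were known. The gain comes from smoothness given the past. If the conditional densities are only bounded, then even knowing the marginal laws of the later contrasts does not improve the exponent.

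\section{Introduction}

In a sequence of clinical decisions, the merit of a treatment depends on what will be done afterwards. An optimal dynamic treatment regime therefore compares the options at each stage under the premise that all later choices are optimal \citep{Mur03,Rob04}. With two options the comparison is a function of patient history, called the contrast, whose sign is the optimal rule. Early contrasts are difficult to estimate because they involve the absolute values of all later ones.

Regression-based methods such as $Q$-learning substitute estimates for the later contrasts, and the absolute values make the resulting estimators nonregular \citep{Rob04,Cha10}. Weighting methods evaluate an estimated future rule directly \citep{Zha13,Zhao15}, and they inherit as bias the amount by which that rule is suboptimal. Interactive $Q$-learning \citep[IQ-learning;][]{Lab14} takes a third route. It models the conditional distribution of the second-stage contrast given the first stage and then integrates the absolute value against that distribution. \citet{Lin14} developed this idea for threshold-exceedance probabilities and quantiles. They proved consistency for two stages, assuming that the conditional distribution is estimated consistently. Later work on quantile criteria includes \citet{Wan18}, \citet{Xia25} and \citet{Lei26}.

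The premise of IQ-learning is that a smooth distribution for the contrast offsets the nonsmoothness of the absolute value. We know of no theory that measures this effect. Nonparametric analyses of optimal values typically use a margin condition, which bounds the probability of a small contrast \citep{Aud07}. When the contrast has a bounded density, they obtain root-$n$ inference provided that the regressions can be estimated faster than $n^{-1/4}$ \citep{Lue16,Whi25,Che25}. \citet{Lev18} smooth the distribution function of a one-stage contrast with a kernel and apply a first-order correction. Minimax rates are available for one-stage contrasts in observational data \citep{Ken24,Hou26} and for the $L_1$ norm of a regression function \citep{Lep99,Cai11}. These minimax results do not cover nested problems, in which one absolute value enters the regression function inside another.

We solve the nested problem for sequentially randomized trials with a fixed number of stages, fair binary randomization, and covariate densities bounded above and below. Each contrast is assumed to be H\"older smooth and, as in IQ-learning, to have a smooth density given the past; we need the latter only near zero. Main effects and transition laws need not be smooth. Theorem~\ref{main} gives the minimax exponent for the contrast at every stage and for the optimal probability. It shows that a long trial has the exponent of its hardest pair of stages. Corollary~\ref{oracle} identifies when ignorance of the later rules costs nothing in rate. Theorem~\ref{margin} shows that the conditional distribution, which is the object that IQ-learning models, cannot be replaced by the marginal one. Under conditions on the dependence on the threshold, Theorems~\ref{quant} and~\ref{eff} treat optimal quantiles and efficient estimation.

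Several of our tools are borrowed. Expanding a functional around a pilot and estimating the polynomial terms at several resolutions follows \citet{Ker96} and \citet{Rob08}. The use of a separate subsample for each factor follows \citet{New18}, and lower bounds by moment matching follow \citet{Lep99}. That a rough covariate density can slow estimation was anticipated by \citet{Rob08} and is studied by \citet{Hou26}. Two further ideas are needed here. Bias correction at one stage inflates the variance seen by the preceding stage, and we give a recursion that stops this inflation from accumulating. For the lower bounds, we construct priors under which a rough random contrast has a nonrandom, smooth conditional density.

\section{Nonparametric Interactive $Q$-learning}

The data are $n$ independent copies of $(X_1,A_1,\dots,X_T,A_T,Y)$, with $T$ fixed. The vector $X_t\in[0,1]^{d_t}$ holds the covariates used for tailoring at stage $t$, and it may repeat any earlier covariates. The history is $H_t=(X_1,A_1,\dots,A_{t-1},X_t)$. The treatment $A_t$ is uniform on $\{-1,1\}$ and independent of $H_t$. Let $\F_t=\sigma(H_t,A_t)$, with $\F_0$ trivial, and write $Pg$ for the mean of $g$ over one trajectory. We identify the distribution of $Y$ under a regime by $g$-computation, as in \citet{Lin14}.

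Fix a threshold $\lambda$ and put $V_{T+1}=R=\one_{Y>\lambda}$. Define the main effects $m_t$ and contrasts $c_t$ backwards by
\[
E(V_{t+1}\mid H_t,A_t)=Q_t(H_t,A_t)=m_t(H_t)+A_tc_t(H_t),\qquad V_t=m_t+|c_t|.
\]
The rules $\pi_t^*=\sgn(c_t)$, with $\sgn(0)=1$, maximize the probability that $Y>\lambda$. The maximum is $V(\lambda)=PV_1$.

For any regime $\pi$, let $w_t=1+A_t\pi_t(H_t)$ and $w_{t:t'}=w_t\cdots w_{t'}$, where empty products equal one. Let $r_t=|c_t|-\pi_tc_t$ be the loss from using $\pi_t$. The next lemma is a weighted form of the regret decomposition of \citet{Mur03}. All proofs are in Section~\ref{supp}.

\begin{lem}\label{decomp}
For any regime, $V(\lambda)=P(w_{1:T}R)+\sum_tP(w_{1:t-1}r_t)$. Moreover $c_t=f_t+g_t$, where
\[
f_t=E(Z_t\mid H_t),\quad Z_t=A_tw_{t+1:T}R,\qquad
g_t=\sum_{t'>t}E(A_tw_{t+1:t'-1}r_{t'}\mid H_t).
\]
\end{lem}

\subsection{Working model}

The $C^s$ norm of a function is the maximum of the suprema of its derivatives of order less than $s$ and the H\"older constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. Fix $s_t,\alpha_t>0$ and $L>1$. We assume the following for every $t$.

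\begin{enumerate}[leftmargin=.5in]
\item[A1.] Given the past treatments, $X_t$ has a density with values in $[1/L,L]$.
\item[A2.] The contrast $c_t$ depends only on $X_t$ and the past treatments. As a function of $X_t$ it has $C^{s_t}$ norm at most $L$.
\item[A3.] Almost surely, the conditional law of $c_t(H_t)$ given $\F_{t-1}$ has a density on $(-1/L,1/L)$ with $C^{\alpha_t}$ norm at most $L$.
\end{enumerate}

Because $X_t$ may contain all earlier covariates, A2 does not impose a Markov property. Assumption A3 is a nonparametric counterpart, on the probability scale, of the conditional density models of IQ-learning. It excludes an atom at zero. Put
\[
D_t=d_t/s_t,\qquad D_0=0,\qquad \delta_t=n^{-1/(2+D_t)} .
\]
For $t\ge1$, $\delta_t$ is the regression rate \citep{Sto80} at which $c_t$ could be estimated if the later optimal rules were known.

\subsection{Threshold probabilities}

In Lemma~\ref{decomp}, $f_t$ is an ordinary regression function and $g_t$ is linear in the later losses. We fix a pilot regime and estimate its losses. Section~\ref{sec:loss} gives the exact construction.

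\medskip
\noindent\underline{\bf Bias-corrected threshold algorithm:}
\begin{enumerate}[leftmargin=.6in]
\item[T.1] For $t=T,\dots,1$, regress $Z_t$ on $X_t$ and the past treatments to obtain $\wt c_t$, and set $\pi_t=\sgn(\wt c_t)$.
\item[T.2] In $r_t$, smooth the absolute value with a higher-order kernel, and expand the result in powers of $c_t-\wt c_t$.
\item[T.3] For $t=T,\dots,1$, write $c_t-\wt c_t$ as $g_t$ plus a multiresolution expansion of $f_t-\wt c_t$. Discard the small monomials. Estimate each remaining one with a separate subsample per factor, using the estimated later losses for $g_t$.
\item[T.4] Substitute the estimated losses in Lemma~\ref{decomp}.
\end{enumerate}

\begin{rmrk}
Estimates of the later losses can be far noisier than sample averages. Using them in every factor of a monomial would reduce the effective sample size at each step of the recursion. In T.3, no retained monomial contains $g_t$ twice. Those that contain it once turn out to involve only coarse resolutions, which do not amplify its variance.
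\end{rmrk}

\subsection{Quantiles}

Fix $\tau\in(0,1)$. The $\tau$th quantile of $Y$ under a regime is at most $\lambda$ exactly when the exceedance probability is at most $1-\tau$. The supremum of this quantile over regimes is therefore $y^*_\tau=\inf\{\lambda:V(\lambda)\le1-\tau\}$. Quantile IQ-learning \citep{Lin14} uses the threshold-optimal regime at $\lambda=y^*_\tau$. Let $\wh V(\lambda)$ be an estimator of $V(\lambda)$, and let $\mathcal I$ be a compact interval containing $y_\tau^*$.

\medskip
\noindent\underline{\bf Bias-corrected quantile algorithm:}
\begin{enumerate}[leftmargin=.6in]
\item[Q.1] Place a grid of mesh $a_n$ on $\mathcal I$. Let $\wt y$ be $\min\mathcal I$ plus $a_n$ times the number of grid points with $\wh V(\lambda)>1-\tau$, truncated to $\mathcal I$.
\item[Q.2] When $a_n=n^{-1/2}$, update to $\wh y=\wt y-\{\wh V(\wt y)-1+\tau\}/\wh S$, where $\wh S=n^{1/4}\{\wh V(\wt y+n^{-1/4})-\wh V(\wt y)\}$.
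\end{enumerate}

\subsection{Theoretical results}

Let $\theta_0=V(\lambda)$. For $1\le u\le T$, let $\theta_u$ be the value of $c_u$ at a fixed covariate value $x_0$ and fixed past treatments. The minimax risk for $\theta_u$ is $\inf_{\wh\theta}\sup E|\wh\theta-\theta_u|$, where the supremum is over the laws that satisfy the stated assumptions. Define
\begin{align}
\gamma_k(D,\alpha)&=\frac1k+\Big(1+\frac\alpha k\Big)\Big\{2+D\Big(1-\frac1k\Big)\Big\},\qquad k=1,2,\dots,\nonumber\\
\kappa_t(\rho)&=\max\left[\frac{D_t}2,\ \sup_{k\ge1}\Big\{\frac{\gamma_k(D_t,\alpha_t)}{\alpha_t+2}+\frac\rho k\Big\}\right].\label{kappa}
\end{align}
Throughout, $L$ is at least a constant that depends only on $T$ and the $(d_t,s_t,\alpha_t)$. This is needed only for the lower bounds.

\begin{thm}\label{main}
(Minimax exponents) Assume A1--A3. For each $u\in\{0,\dots,T\}$, the minimax risk for $\theta_u$ is $n^{-1/K_u+o(1)}$, where
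\[
K_u=\max\Big\{2+D_u,\ \max_{t>u}\kappa_t(D_u)\Big\}.
\]
If $\kappa_t(D_u)<2+D_u$ for all $t>u$, then the minimax risk is of exact order $\delta_u$.
\end{thm}

The number $\kappa_t(D_u)$ involves no stage other than $u$ and $t$. Thus, for $1\le u<T$, the exponent for $c_u$ is that of the hardest two-stage trial formed from stage $u$ and one later stage. This holds even when every stage is too rough for root-$n$ estimation. In \eqref{kappa}, $k$ is the degree of the hardest monomial in T.3, and $D_t/2$ is the price of an unknown, rough covariate density.

\begin{cor}\label{oracle}
(When the future costs nothing) Assume A1--A3 and let
\[
D^*(\alpha,\rho)=\inf_{k\ge2}\frac{k}{k+\alpha}\Big\{\frac{2k(\alpha+1)-2\alpha-1}{k-1}+(\alpha+2)\rho\Big\}.
\]
If $D_t<D^*(\alpha_t,D_u)$ for all $t>u$, then $\theta_u$ can be estimated at rate $\delta_u$. If $D_t>D^*(\alpha_t,D_u)$ for some $t>u$, then the minimax risk exceeds $\delta_u$ by a power of $n$. For $\alpha\ge1$,
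\[
D^*(\alpha,\rho)=4+2\rho-2/(\alpha+2).
\]
\end{cor}

The next result is the benchmark under a margin condition. There the corresponding boundary is $D_t=2+2D_u$.

\begin{thm}\label{margin}
(Conditioning on the past is essential) Assume A1--A2, and weaken A3 to require only that the conditional densities are at most $L$. For $1\le u<T$, the minimax risk for $\theta_u$ is $n^{-1/K_u'+o(1)}$, where
\[
K_u'=\max\Big\{2+D_u,\ \max_{t>u}(1+D_t/2)\Big\}.
\]
This remains true if, for every $t>u$, the marginal law of $c_t(H_t)$ has a constant density near zero and is revealed to the statistician.
\end{thm}

\begin{rmrk}
Take $T=2$, $(d_1,s_1)=(1,2)$ and $(d_2,s_2)=(4,1)$. With bounded conditional densities, the best rate for the first-stage contrast is $n^{-1/3+o(1)}$. With Lipschitz conditional densities it is $n^{-2/5}$, as if the second-stage rule were known. In the latter model $\sup_k\gamma_k(4,1)=\gamma_3(4,1)=59/9$, so the best rate for the optimal probability is $n^{-27/59+o(1)}$. The second-stage contrast itself can be estimated only at rate $n^{-1/6}$.
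\end{rmrk}

For quantiles we write $\theta_1(\lambda)$ to show the threshold, and we allow the lower limit on $L$ to depend also on $\tau$ and $\mathcal I$.

\begin{enumerate}[leftmargin=.5in]
\item[A4.] A known compact interval $\mathcal I$ has $y^*_\tau$ in its interior, and $V(y^*_\tau)=1-\tau$. For all $\lambda\in\mathcal I$, A1--A3 hold, $|V(\lambda)-V(y^*_\tau)|\ge|\lambda-y^*_\tau|/L$, and $|\theta_1(\lambda)-\theta_1(y_\tau^*)|\le L|\lambda-y^*_\tau|$.
\end{enumerate}

\begin{thm}\label{quant}
(Quantiles) Under A4, the minimax risk is $n^{-1/K_0+o(1)}$ for the optimal quantile $y^*_\tau$, and $n^{-1/K_1+o(1)}$ for the first-stage contrast $\theta_1(y^*_\tau)$.
\end{thm}

Finally, let $w_t^*=1+A_t\pi_t^*$ and
\[
\mathrm{IF}_\lambda=V_1-V(\lambda)+\sum_tw^*_{1:t}(V_{t+1}-Q_t).
\]
This is the nonparametric efficient influence function for the value of the optimal regime \citep{Zha13,vdL15}. Let $\wh Q_t$ be any $[0,1]$-valued estimators computed from the first $\lfloor n/\log n\rfloor$ trajectories.

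\begin{thm}\label{eff}
(Efficiency) Assume A1--A3 and $D_t<D^*(\alpha_t,0)$ for all $t$.
\begin{enumerate}
\item[(A)] If each $\wh Q_t$ is consistent in $L_2(P)$, then there is an estimator with $\wh V(\lambda)-V(\lambda)=n^{-1}\sum_{i}\mathrm{IF}_{\lambda,i}+o_p(n^{-1/2})$.
\item[(B)] Assume also A4, that $\pr(Y=y^*_\tau)=0$, that $V$ is differentiable at $y^*_\tau$, and that the consistency in (A) holds along every sequence $\lambda_n\to y^*_\tau$. Then $\wh y-y^*_\tau=-\{nV'(y^*_\tau)\}^{-1}\sum_i\mathrm{IF}_{y^*_\tau,i}+o_p(n^{-1/2})$.
\end{enumerate}
\end{thm}

For Lipschitz conditional densities the condition is $s_t>3d_t/10$. A regression rate faster than $n^{-1/4}$ would require $s_t>d_t/2$.

\section{Discussion}

Under A1--A3, the smoothness on which IQ-learning relies has an exact value in the minimax exponent, and that value is not eroded as stages are added. It can make an early treatment comparison estimable at its ordinary regression rate even though the later comparisons are learned slowly.

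The results have limits. When some $\kappa_t(D_u)\ge2+D_u$, we determine the risk only up to a factor $n^{o(1)}$. The constants depend on $T$, and the weights can be as large as $2^T$. The estimators use the smoothness indices and split the sample many times. They establish what is attainable, and we have not studied them at the sample sizes of current trials. Exact ties between treatments, adaptation to unknown smoothness, and unknown treatment probabilities are not covered.

\section{Supplementary Materials}\label{supp}

We write $a_n\ll b_n$ if $a_n/b_n=O(n^{-\xi})$ for some $\xi>0$. The symbol $\lesssim$ hides constants and powers of $\log n$, whereas $O(\cdot)$ and $\asymp$ hide only constants. The bounds in Sections \ref{sec:pilot}--\ref{sec:upper} are uniform over the model.

\subsection{The pilot regime}\label{sec:pilot}

\begin{proof}[Proof of Lemma~\ref{decomp}]
We have $E(w_tV_{t+1}\mid H_t)=m_t+\pi_tc_t=V_t-r_t$. Iteration gives
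\[
V_t=E\Big(w_{t:T}R+\sum_{t'\ge t}w_{t:t'-1}r_{t'}\Bigm| H_t\Big).
\]
Now use $V(\lambda)=PV_1$ and $c_t=E(A_tV_{t+1}\mid H_t)$.
\end{proof}

We use a bounded number of independent subsamples, called folds. Their sizes are independent Poisson variables whose mean $n_0$ is a small fixed fraction of $n$. They fit inside the sample except with exponentially small probability. For a fold, put $\PP g=n_0^{-1}\sum_ig_i$, which has mean $Pg$ and variance $Pg^2/n_0$. In risk bounds the final estimators are truncated to $[-1,1]$, so events of probability $O(n^{-3})$ can be ignored.

Fix a stage and drop its index. Given an accuracy $a$, divide $[0,1]^d$ into congruent cubes of side $\asymp a^{1/s}$. A \emph{bin} is a cube together with a sequence of past treatments. It has probability $\asymp1/M$, where $M=a^{-D}$. On a bin, let $\bb$ be a Lebesgue-orthonormal basis of the polynomials of degree less than $s$, extended by zero. Then $|\bb|^2=O(M)$, and by A1 the eigenvalues of $\Omega=P(\bb\bb^\T)$ lie in $[2^{-T}/L,L]$. Put $\wh\Omega=\PP(\bb\bb^\T)$. On the bin, let $\wh f=\bb^\T\wh\Omega^{-1}\PP(\bb Z)$ if all eigenvalues of $\wh\Omega$ are at least $2^{-T-1}/L$, and let $\wh f=0$ otherwise.

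\begin{lem}\label{reg}
Let $|Z|\le2^T$, $f=E(Z\mid H)$, $\|f-c\|_\infty\le\eta$ and $M\ll n$. For every bounded function $W$ of $H$,
\[
\|E\wh f-f\|_\infty=O(a+\eta),\quad \|\var\,\wh f\|_\infty=O(M/n),\quad \var\,P(W\wh f)=O(PW^2/n).
\]
Also $\|\wh f-c\|_\infty\lesssim a+\eta+(M/n)^{1/2}$ with probability $1-O(n^{-3})$.
\end{lem}

\begin{proof}
By Bernstein's inequality, the eigenvalue condition fails on some bin with probability smaller than any power of $n$. On a bin, $f$ is a polynomial plus a remainder of size $O(a+\eta)$. Condition on the histories in the fold. When the eigenvalue condition holds, the mean of $\wh f$ reproduces the polynomial, and the remainder contributes $O\{(a+\eta)M^{1/2}\PP|\bb|\}$. Since $P|\bb|=O(M^{-1/2})$, the first bound follows.

Let $\beta=\Omega^{-1}P(\bb Z)$. In the same way, $\bb^\T\beta$ is bounded and is within $O(a+\eta)$ of $c$ on the bin. Under the eigenvalue condition,
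\[
\wh f-\bb^\T\beta=\bb^\T\wh\Omega^{-1}(\PP-P)\{\bb(Z-\bb^\T\beta)\}.
\]
This gives the second bound. With Bernstein's inequality and a union bound over bins, it also gives the last. The fits on different bins are independent because the fold size is Poisson. Hence $\var\,P(W\wh f)$ is at most a constant times $(M/n)\sum_{\rm bins}\{P(|W|\one_{\rm bin})\}^2$, which is $O(PW^2/n)$ by the Cauchy--Schwarz inequality.
\end{proof}

For $t=T,\dots,1$, let $\wt c_t$ be this estimator on a new fold, with $Z=Z_t$ and $a=\delta_t$. Put $\pi_t=\sgn(\wt c_t)$ and $\bar\delta_t=\max_{t'>t}\delta_{t'}$, with $\bar\delta_T=0$. We have $r_t\le2|c_t|$, and $r_t=0$ unless $|c_t|\le\|\wt c_t-c_t\|_\infty$. As the conditional densities are bounded, backward induction with Lemmas~\ref{decomp} and~\ref{reg} gives, with probability $1-O(n^{-3})$,
\begin{equation}\label{pilot}
\|g_t\|_\infty\lesssim\bar\delta_t^2,\qquad
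\|\wt c_t-c_t\|_\infty\lesssim\delta_t+\bar\delta_t^2,\qquad
E(r_t\mid\F_{t-1})\lesssim(\delta_t+\bar\delta_t^2)^2 .
\end{equation}
In the next two subsections we condition on pilots that satisfy \eqref{pilot}.

\subsection{Estimating the losses}\label{sec:loss}

\begin{prop}\label{loss}
Assume A1--A3. Let $\rho\ge0$, $\kappa\ge7/4$ and $\kappa>\max_{t>u}\kappa_t(\rho)$, and put $\eps=n^{-1/\kappa}$. For each $t>u$ there is a random finite signed measure $\wh\Lambda_t$, computed from boundedly many further folds, such that for all bounded $\F_{t-1}$-measurable $W$,
\begin{equation}\label{lossbd}
|E\wh\Lambda_t(W)-P(Wr_t)|\lesssim\eps P|W|,\qquad \var\,\wh\Lambda_t(W)\lesssim\eps^{2+\rho}PW^2 .
\end{equation}
\end{prop}

\begin{proof}
We use backward induction on $t$ and drop the index $t$ where possible. For a bounded function $W$ of $H_t$, put
\begin{equation}\label{Ghat}
\wh G(W)=\sum_{t'>t}\wh\Lambda_{t'}(WA_tw_{t+1:t'-1}),
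\end{equation}
which is zero if $t=T$. By the induction hypothesis, its variance is $\lesssim\eps^{2+\rho}PW^2$ and its bias for $P(Wg)$ is $\lesssim\eps P|W|$. By the Radon--Nikodym theorem, $E\wh G(W)=P(Wg')$ for a function $g'$ with $\|g'-g\|_\infty\lesssim\eps$.

Put $\eta=n^{-1/(1+\kappa)}$, so that $\eps\le\eta\le\eps^{1/2}$. Every later stage has $D_{t'}<2\kappa$, and hence $\delta_{t'}^2\le\eta$. Thus $|g|,|g'|\lesssim\eta$. If $\delta^2\le\eps$, then \eqref{pilot} shows that $\wh\Lambda_t=0$ satisfies \eqref{lossbd}. Assume from now on that $\delta^2>\eps$, and put $h=\eps^{1/(\alpha+2)}$. Letting $k\to\infty$ in \eqref{kappa} gives $\kappa(\alpha+2)>2+D$, so $\delta\ll h$.

\medskip\noindent\emph{Step 1: smoothing.}
Let $\mathcal K$ be a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil+2$. Let $\phi(y)=\int|y-hz|\mathcal K(z)\,dz$. Then $\phi(y)-|y|=h\zeta(y/h)$, where $\zeta$ is supported in $[-1,1]$ and $\zeta''/2$ is $\mathcal K$ minus a unit mass at zero. Two integrations by parts show that the moments of $\zeta$ of orders $0,\dots,\lceil\alpha\rceil$ vanish. By A3,
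\[
E\{\phi(c)-|c|\mid\F_{t-1}\}=O(h^{\alpha+2})=O(\eps).
\]
It is therefore enough to estimate $hP\{W\Phi(c)\}$, where $\Phi(y)=\{\phi(y)-\pi_ty\}/h$.

Let $I=\one_{|c|\le3h}$, so that $E(I\mid\F_{t-1})=O(h)$. If $I=0$, then $|\wt c|>2h$ for large $n$, and $\Phi$ vanishes on $[\wt c-h,\wt c+h]$. Hence $|\Phi^{(l)}|=O(h^{-l}I)$ on that interval for each $l\ge0$. An error $\lesssim h^\alpha I$ in $\Phi(c)$ adds a bias $\lesssim\eps P|W|$, and we call such an error negligible. Since $\|c-\wt c\|_\infty\ll h$, Taylor's formula of a fixed order $l_0$ gives, up to a negligible error,
\begin{equation}\label{taylor}
\Phi(c)=\sum_{l=0}^{l_0}\phi_l\Big(\frac{c-\wt c}h\Big)^l,\qquad \phi_l=\frac{h^l\Phi^{(l)}(\wt c)}{l!}=O(I).
\end{equation}
The functions $\phi_l$ are known.

\medskip\noindent\emph{Step 2: monomials.}
Let $a_j=2^{-j}\delta$ for $0\le j\le J$, where $J=O(\log n)$ is the first index with $a_J\le\eps^{1/2}$. Then $a_j\ge\eta/2$, and $a_j^{-D}=O(\eps^{-D/2})\ll n$ because $\kappa>D/2$. Let $\wh f_j$ be the estimator of Lemma~\ref{reg} with $Z=Z_t$ and accuracy $a_j$. Put $f_j=E\wh f_j$ and $\wh f_{-1}=f_{-1}=\wt c$; in this proof the subscript denotes the resolution. Then
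\[
\frac{c-\wt c}h=\sum_{j=0}^J\Delta_j+e+\frac gh,\qquad \Delta_j=\frac{f_j-f_{j-1}}h,\quad e=\frac{f-f_J}h .
\]
Assign the size $\beta_j=a_j/h$ to $\Delta_j$, the size $\beta_J$ to $e$, and the size $\eta/h$ to $g/h$. All sizes are at most one, and the absolute value of each function is $\lesssim$ its size.

Expand \eqref{taylor} into $O(\log^{l_0}n)$ monomials. Retain those for which the product of the sizes exceeds $h^\alpha=\eps/h^2$; the others are negligible. As $a_J,\eta\le\eps^{1/2}$, a retained monomial has at most one factor from $\{e,g/h\}$. If it has one, call that factor its lead $F$. Otherwise let $F$ be a factor $\Delta_j$ with the largest index, and let $F=1$ for the constant term. The monomial is then $\phi_lF\Pi$, where $\Pi$ is a product of $\Delta_j$'s.

\medskip\noindent\emph{Step 3: the estimator.}
Form $\wh\Pi$ by replacing each factor of $\Pi$ with $\wh\Delta_j=(\wh f_j-\wh f_{j-1})/h$, using a different new fold for each factor. For $F=1$, $\Delta_j$, $e$ and $g/h$, respectively, define
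\[
\wh F(W')=\PP(W'),\qquad \PP(W'\wh\Delta_j),\qquad \PP\{W'(Z_t-\wh f_J)\}/h,\qquad \wh G(W')/h .
\]
Here $\PP$ and the regression estimates use two more new folds. Let $\wh\Lambda_t(W)$ be the sum of $h\wh F(W\phi_l\wh\Pi)$ over the retained monomials. Different monomials share the same folds, and we bound the standard deviation of the sum by the triangle inequality.

By independence and linearity, the mean of a term is unchanged if $\wh\Pi$ is replaced by $\Pi$. Terms of the first three kinds are therefore unbiased, and those of the fourth kind have bias $\lesssim\eps P|W|$. This proves the first bound in \eqref{lossbd}.

Put
\[
\nu_j=\frac{a_j^{-D}}{nh^2}=\frac{\beta_j^{-D}}{nh^{2+D}} .
\]
Since $\nu_j\ge(\delta/h)^2\ge\beta_j^2$, Lemma~\ref{reg} gives $E\wh\Delta_j^2\lesssim\nu_j$. Let $N$ be the largest value of $\prod\nu_j$ over subcollections of the factors of $\Pi$, including the empty one. Then $E\wh\Pi^2\lesssim N$. Write $\wh\Pi-\Pi$ as a telescoping sum with one centered factor in each term. Conditioning on the other factors and applying Lemma~\ref{reg} gives
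\[
\var\,P(W'\wh\Pi)\lesssim N\,P(W'^2)/(nh^2).
\]
For the first three leads, Lemma~\ref{reg} and $E\wh f_j^2=O(1)$ give $\var\,\wh F(W')\lesssim P(W'^2)/(nh^2)$. Now decompose the variance by conditioning on $\wh\Pi$, and use $P(W^2I)=O(hPW^2)$. The result is
\begin{equation}\label{varterm}
\var\{h\wh F(W\phi_l\wh\Pi)\}\lesssim PW^2\times
\begin{cases}
hN/n,&F\ne g/h,\\
\eps^{2+\rho}hN+(\eta/h)^2hN/n,&F=g/h.
\end{cases}
\end{equation}

\medskip\noindent\emph{Step 4: monomials without $g$.}
Take $k-1\ge1$ factors of $\Pi$, and let $B$ be the product of their sizes. The lead has the smallest size in the monomial, so its size is at most $B^{1/(k-1)}$. Retention then implies $B\ge h^{\alpha(k-1)/k}$. This also holds for $k=1$, when $B=1$. From
\[
k\gamma_k=2\alpha+3+(k-1)(2+D+\alpha D/k)
\]
we obtain
\[
\frac hn\prod\nu_j=\frac hn(nh^{2+D})^{1-k}B^{-D}\le\eps^2(nh^{\gamma_k})^{-k}\le\eps^{2+\rho}.
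\]
The last inequality is $\kappa\ge\gamma_k/(\alpha+2)+\rho/k$. Thus $hN/n\le\eps^{2+\rho}$. The case $k=1$ also shows that $h/n\le\eps^{2+\rho}$.

\medskip\noindent\emph{Step 5: monomials with $g$.}
Put $x=\eps/\eta<1$, so that $\eta=x^\kappa$ and $n=x^{-\kappa(1+\kappa)}$. Retention says that the product of the sizes in $\Pi$ exceeds $x/h$. The same is then true of every subcollection, and in particular $h>x$. Since $nh^{2+D}\ge1$ and $D<2\kappa$, every nonempty subcollection satisfies
\[
h\prod\nu_j\le\frac{h\,(x/h)^{-D}}{nh^{2+D}}=\frac{x^{-D}}{nh}\le x^{\kappa^2-\kappa-1}\le1,
\]
where we used $\kappa\ge7/4$. Hence $hN\le1$. Also $\eta^2=x^{2\kappa}\le h^3$, so $(\eta/h)^2hN/n\le h/n\le\eps^{2+\rho}$. Both cases of \eqref{varterm} are now $\lesssim\eps^{2+\rho}PW^2$, which closes the induction.
\end{proof}

\subsection{Upper bound in Theorem~\ref{main}}\label{sec:upper}

Take $\rho=D_u$ and any $\kappa$ allowed by Proposition~\ref{loss}. For $u=0$ use
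\[
\wh\theta_0=\PP(w_{1:T}R)+\sum_t\wh\Lambda_t(w_{1:t-1}).
\]
For $u\ge1$, use the bin that contains the target point, at accuracy $a=\max(\eps,\delta_u)$. With $\wh G$ given by \eqref{Ghat} at stage $u$, let
\[
\wh\theta_u=\bb(x_0)^\T\wh\Omega^{-1}\{\PP(\bb Z_u)+\wh G(\bb)\},
\]
or zero if the eigenvalue condition fails. For $\beta=\Omega^{-1}P(\bb c_u)$ we have $\bb(x_0)^\T\beta=\theta_u+O(a)$ and
\[
\wh\theta_u-\bb(x_0)^\T\beta=\bb(x_0)^\T\wh\Omega^{-1}\big[(\PP-P)\{\bb(Z_u-\bb^\T\beta)\}+\wh G(\bb)-P(\bb g_u)\big].
\]
The first part has mean square $O(M/n)=O(a^2)$. Each coordinate $W$ of $M^{1/2}\bb$ has $P|W|=O(1)$ and $PW^2=O(M)=O(\eps^{-\rho})$. By \eqref{lossbd}, the second part has mean square $\lesssim\eps^2$.

Thus, for every $u$, the root mean squared error is $O(\delta_u+\eps\log^Cn)$ for some $C$. Letting $\kappa$ decrease to $K_u$ gives the exponent. If all $\kappa_t(D_u)<2+D_u$, we may take $\kappa<2+D_u$, and the error is $O(\delta_u)$.\qed

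\subsection{Lower bound in Theorem~\ref{main}}\label{sec:lower}

We use Le Cam's inequality. Suppose that the target is constant under each of two priors, that the two values differ by $\epsilon$, and that the mixture laws of the data are at total variation distance at most $1/2$. Then the minimax risk is at least $\epsilon/4$.

The base model has independent uniform covariates and
\begin{equation}\label{base}
\pr(R=1\mid H_T,A_T)=\frac12+\sum_{t'}\frac{A_{t'}}{8T},
\end{equation}
with $Y$ a function of $R$. All its contrasts equal $1/(8T)$, so A3 holds with density zero when $L$ is large. For $u\ge1$, add to the coefficient of $A_u$ a smooth bump at $x_0$, of width $\delta_u^{1/s_u}$ and height a small multiple of $\delta_u$. For $u=0$, add a small multiple of $n^{-1/2}$ to \eqref{base}. The Kullback--Leibler divergence for the whole sample is a small constant, so the risk is at least of order $\delta_u$.

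Now fix $t>u$, drop its index from $d,s,D,\alpha$, and put $\rho=D_u$. It remains to treat each term of \eqref{kappa} that exceeds $2+\rho$; the term $k=1$ never does. We first build a baseline contrast. In this subsection implied constants may depend on the block size $m$, but those called \emph{fixed} do not. This keeps the lower limit on $L$ independent of $k$.

\begin{lem}\label{cells}
Let $m\ge1$, and let $a,h,v$ be powers of $n$ with $a\ll h\ll1$ and $a^{D-1}\ll v\le1$. For large $n$ there are a function $c^\circ:[0,1]^d\to[-1/10,1/10]$ and a set $\mathcal B$ with the following properties.
\begin{enumerate}
\item[(A)] The $C^s$ norm of $c^\circ$ has a fixed bound. Under Lebesgue measure, $c^\circ$ has a fixed constant density on a fixed neighborhood of zero. Under Lebesgue measure restricted to $\mathcal B$, it has a fixed constant density $\beta>0$ on $[-2h,2h]$.
\item[(B)] There are numbers $\iota\ll\Delta\ll h$ with $a=O(\Delta)$, a volume $\omega\asymp a^D$, and an integer $q$ with $q\omega/\iota\asymp v$. For each level $y\in\iota\mathbb Z\cap[-h,h]$ there are $q$ blocks of $m$ cells. All cells have volume $\omega$ and are disjoint from each other and from $\mathcal B$.
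\item[(C)] Each cell has a smooth chart $z$ onto $(0,1)^d$, with constant Jacobian and with $j$th derivatives $O(a^{-j/s})$. On a cell of level $y$, $c^\circ=y+\Delta z_1$.
\end{enumerate}
\end{lem}

\begin{proof}
The hypotheses force $s<d$. It suffices to find cells with $q\omega/\iota\asymp1$. Indeed, if $vq\ge1$, we then keep $\lfloor vq\rfloor$ blocks per level. Otherwise we keep one block at every $\lfloor1/(vq)\rfloor$th level, and the new spacing is $\asymp\omega/v\ll a$. It also suffices to give $|c^\circ|$ a fixed bound, since we can rescale after replacing $h$ by a fixed multiple.

\emph{Case $s<1$.} Take $\ell\asymp a^{1/s}$ with $1/\ell$ an integer. Put $N=\lfloor\ell^{s-1}/(12m)\rfloor$ and $\Delta=N\ell\asymp a$. Starting from $x_1=1/2$, divide the first axis into periods of length $\ell$, and divide each period into $2m$ equal pieces. Let $c^\circ$ be the continuous piecewise linear function of $x_1$ that vanishes at $1/2$ and alternately rises and falls by $\Delta$ on these pieces, except that the last fall in each period is $\Delta-\ell$.

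The function $c^\circ-(x_1-1/2)$ is periodic, bounded by $2\Delta$, and Lipschitz with constant $3mN$. Its H\"older constant is at most $(4\Delta)^{1-s}(3mN)^s\le1$. Successive periods are shifted upwards by $\ell$, and every rise or fall is a multiple of $\ell$. Hence each of the $2m$ families of pieces contributes exactly $1/(2m)$ to the density on $(-1/4,1/4)$. Let $\mathcal B$ be the set on which $c^\circ$ falls. The cells are products of a rising piece with a cube of side $\ell$ in the other coordinates. Then $\iota=\ell$, $q=\ell^{1-d}$ and $\omega=\ell^d/(2m)$.

\emph{Case $1\le s<d$.} Let $x^\pm=(1/2\pm1/4,1/2,\dots,1/2)$. Let $F(x)=\pm|x-x^\pm|^d$ within distance $1/16$ of $x^\pm$, and $F(x)=x_1-1/2$ beyond distance $1/8$ from both points. On the two annuli, use smooth convex combinations of these functions. Then $F\in C^s$, and $|F|\ge16^{-d}$ on the annuli. On $(-16^{-d},16^{-d})$, the density of $F$ is therefore one plus the volume of the unit ball. For a large fixed $C$, put
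\[
\ell=a^{1/s},\qquad \varrho=\max\{(Ch)^{1/d},(a/\ell)^{1/(d-1)}/32\},\qquad c^\circ=F-\varrho^d,\qquad \Delta=\varrho^{d-1}\ell .
\]
Then $\varrho\le1/32$ for large $n$. Since $\ell^d=a^D\ll h$, we have $\ell\ll\varrho$, $\Delta\ll h$ and $a=O(\Delta)$.

Let $\Sigma$ be a smooth area-preserving parametrization of the unit sphere near the first coordinate vector. On a small fixed cube about the origin, the map
\[
z'\mapsto x^++\varrho(1+z'_1)^{1/d}\Sigma(z'_2,\dots,z'_d)
\]
has Jacobian $\varrho^d/d$, and in these coordinates $c^\circ=\varrho^dz'_1$. In that cube take $mN$ disjoint columns parallel to the first axis, of width $\ell/\varrho$, where $N\asymp(\varrho/\ell)^{d-1}$. Arrange them in $N$ groups of $m$. Cut the columns of group $j$ into cubes at the levels $c^\circ\in(j/N+\mathbb Z)\Delta$. This gives $\iota=\Delta/N$, $q=1$ and $\omega=\ell^d/d\asymp\iota$, and the rescaled coordinates satisfy (C). Finally take $\mathcal B=\{x:|x-x^+|<1/16,\ x_1<x_1^+\}$.
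\end{proof}

\noindent\underline{\bf The priors.}
For $k\ge2$, take a monic polynomial of degree $k$ whose roots are simple, lie in $(-1/2,1/2)$, and sum to zero. Let $S_0$ be its roots, and let $S_1$ be the roots after a small constant is added. By Newton's identities, the power sums of $S_0$ and $S_1$ agree in degrees below $k$ and differ in degree $k$. For each hypothesis $i\in\{0,1\}$ we form a list of $m$ pairs $(\sigma_j,\zeta_j)$, in one of two ways.

\begin{enumerate}[leftmargin=.9in]
\item[Type I.] Suppose $\kappa:=\gamma_k/(\alpha+2)+\rho/k>2+\rho$. The pairs are $(\sigma,0)$ for $\sigma\in S_i$. Put $l=k$ and $\eps=n^{-1/\kappa}$.
\item[Type II.] Suppose $D/2>2+\rho$. Fix $\xi>0$ and $k>1+1/\xi$. The pairs are $(\pm1,\zeta)$ for $\zeta\in S_i$. Put $l=2$ and $\eps=n^{-2(1+\xi)/D}$.
\end{enumerate}
In both cases put $h=\eps^{1/(\alpha+2)}$, $a=h^{1+\alpha/l}$ and $v=\eps^\rho$. We show that the risk is at least of order $\eps$. As $k$ in Type I and $\xi$ in Type II are arbitrary, this will prove the theorem.

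Lemma~\ref{cells} applies. In Type II, $v=a^{2\rho}$ and $D-1>2\rho$. In Type I, $a=\eps^\vartheta$ with $\vartheta\le1/2$, and $\kappa>2+\rho$ reads
\[
(D\vartheta-\rho)(1-1/k)>2-2\vartheta-1/\{k(\alpha+2)\}.
\]
The right side is at least $3/4>\vartheta$. Hence $(D-1)\vartheta>\rho$, that is, $a^{D-1}\ll v$.

Take $C^\infty$ functions $\psi\not\equiv0$ and $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and $(-1,1)$, with $\chi(y)=e^y/2$ near zero. Put $\psi_j=\sigma_j\psi/(1+\zeta_j\psi)$, and let $\epsilon_0$ be a small constant. Independently in each block, assign the pairs to the cells by a uniform random permutation. On a cell of level $y$ that carries pair $j$, set
\[
c=c^\circ+\epsilon_0a\,\chi(y/h)\psi_j(z),\qquad p=1+\zeta_j\psi(z).
\]
Off the cells set $c=c^\circ$ and $p=1$. The bumps have disjoint supports, so $\|c-c^\circ\|_{C^s}=O(\epsilon_0)$ by (C).

Let $U_i$ be the density of the image of $p(x)\,dx$ under $c$ minus the image of $dx$ under $c^\circ$. It is supported in $[-2h,2h]$. It does not depend on the permutations, because the cells of a block have the same level and volume.

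\begin{lem}\label{law}
After shrinking $S_0$ and $S_1$ by a common constant factor if necessary, we have $\|U_i\|_\infty=o(v)$ and
\[
(U_1-U_0)(hy)=vh^\alpha\{C_n(\chi^l)^{(l)}(y)+o(1)\},\qquad |C_n|\asymp\epsilon_0^l,
\]
where the remainder tends to zero uniformly together with each of its derivatives.
\end{lem}

\begin{proof}
Under the measure $(1+\zeta_j\psi)\,dz$, let $\Gamma_j(\cdot,b)$ be the density of $z_1+b\psi_j(z)$ minus that of $z_1$. For small $|b|$, the map $z_1\mapsto z_1+b\psi_j(z)$ is a diffeomorphism of $(0,1)$ that is the identity near the endpoints. So $\Gamma_j$ is jointly smooth, with its first argument supported in $(0,1)$. Since $\sum_j\zeta_j=0$,
\[
U_i(x)=\frac{q\omega}\Delta\sum_j\sum_{y\in\iota\mathbb Z}\Gamma_j\Big\{\frac{x-y}\Delta,\ \frac{\epsilon_0a}\Delta\chi(y/h)\Big\}.
\]
As a function of $y/\Delta$, the summand is supported on an interval of length one, and each of its derivatives is bounded uniformly in $n$ and $x$. The mesh in that variable is $\iota/\Delta\ll1$. By Poisson summation, replacing $\sum_y$ with $\iota^{-1}\int dy$ changes $U_i$, and each of its derivatives, by less than any power of $n$.

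Let $\mu=q\omega/\iota\asymp v$. Let $\Xi(\cdot,b)+1$ be the density of the image of Lebesgue measure under $y\mapsto y+b\chi(y)$. Integrating over $y$ before $z$ turns the integral version of $U_i(x)$ into
\[
\mu\sum_j\int\Xi\Big\{\frac{x-\Delta z_1}h,\ \frac{\epsilon_0a}h\psi_j(z)\Big\}\{1+\zeta_j\psi(z)\}\,dz .
\]
The function $\Xi$ is jointly smooth for small $|b|$ and vanishes at $b=0$, so this is $O(va/h)$. Integration against a test function shows that $\partial_b^r\Xi(\cdot,0)=(-1)^r(\chi^r)^{(r)}$ for $r\ge1$.

Expand in $b$ to order $l$. The term of order $r$ depends on the hypothesis only through $\sum_j(1+\zeta_j\psi)\psi_j^r$. In Type I this equals $\psi^r\sum_{\sigma\in S_i}\sigma^r$. It is the same under both hypotheses for $r<k$, and its integrals differ for $r=k$. In Type II it is zero for $r=1$, and it equals $2\psi^2\sum_{\zeta\in S_i}(1+\zeta\psi)^{-1}$ for $r=2$. The power series in $\zeta$ of the two integrals first differ in degree $k$, so the integrals differ once $S_0$ and $S_1$ are small enough. The claim follows from $(a/h)^l=h^\alpha$, $a/h\to0$ and $\Delta/h\to0$.
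\end{proof}

\noindent\underline{\bf Embedding in the trial.}
In \eqref{base}, replace the coefficient of $A_t$ by $c(X_t)$. The success probabilities then lie in $[1/4,3/4]$. Let $\psi_*$ be a smooth, compactly supported function with values in $[0,1]$ and $\psi_*(0)=1$. Put $W=0$ if $u=0$, and otherwise put
\[
W=\epsilon_0\,\psi_*\{(X_u-x_0)/\eps^{1/s_u}\}\one_{A_u=1}.
\]
Let $\mathcal C$ be the union of the cells. Let $G$ be the density of $c^\circ$ under Lebesgue measure restricted to $\mathcal C$; by (B) and (C), $G=O(v)$. The other covariates remain uniform and independent of their pasts. Give $X_t$ the conditional density
\begin{equation}\label{trans}
p(x)\Big\{1+\frac Wv\one_{\mathcal C}(x)\Big\}-\frac{\one_{\mathcal B}(x)}\beta\Big[\frac WvG+\Big(1+\frac Wv\Big)U_0\Big]\{c^\circ(x)\}.
\end{equation}
The last term is $O(\epsilon_0)+o(1)$, and $1/2\le p\le3/2$. The mean of $W$ given the past treatments is $O(\epsilon_0v)$. So A1 holds with fixed bounds when $\epsilon_0$ is small.

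The image of \eqref{trans} under $c$ is the Lebesgue law of $c^\circ$ plus the density
\begin{equation}\label{change}
(1+W/v)(U_i-U_0).
\end{equation}
In particular, \eqref{trans} integrates to one. By Lemma~\ref{law}, the $C^\alpha$ norm of \eqref{change} is $O(\epsilon_0)$, so A3 holds at stage $t$. Moreover,
\[
\int|y|(\chi^l)^{(l)}(y)\,dy=2(\chi^l)^{(l-2)}(0)\ne0.
\]
Thus $E(|c|\mid\F_{t-1})$ is constant under hypothesis 0. Under hypothesis 1 it is that constant plus $(v+W)\eps'$, for a nonrandom $\eps'$ with $|\eps'|\asymp\eps$.

If $u=0$, then $v=1$ and the two values of $\theta_0$ differ by $|\eps'|$. If $u\ge1$, then under hypothesis $i$,
\[
c_u=\frac1{8T}+\frac{i\epsilon_0\eps'}2\,\psi_*\{(X_u-x_0)/\eps^{1/s_u}\}.
\]
This satisfies A2 and A3, and the two values of $\theta_u$ differ by order $\eps$. All contrasts other than $c_u$ and $c_t$ remain equal to $1/(8T)$.

\medskip
\noindent\underline{\bf Distance between the mixtures.}
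Under every law just constructed, $X_t$ falls in a given block with probability $O(\omega)$.

\emph{Type I.} Here $p=1$, so the covariates and treatments have the same law under both priors. Condition on them. The responses in different blocks are then independent under each mixture. Consider a block with $N$ observations, and take as reference law the one given by a fixed arrangement of list 0. The likelihood ratio of any arrangement of either list is $\prod_{j\le N}(1+b_jB_j)$. Here the $B_j$ are independent and centered under the reference law, with variances at most $6$. The $b_j$ are affine in the assigned $\sigma$'s, and $|b_j|\le2\epsilon_0a$.

Let $\mathcal L_i$ be the mixture likelihood ratio, so that $\mathcal L_0\ge1/k!$. The permutation average of a product of fewer than $k$ of the $b_j$ is a symmetric polynomial of degree less than $k$ in the elements of $S_i$. It is therefore the same for $i=0$ and $i=1$. By orthogonality, the squared Hellinger distance for the block is at most
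\[
k!\,E(\mathcal L_1-\mathcal L_0)^2\le4\,k!\sum_{j\ge k}\binom Nj(24\epsilon_0^2a^2)^j .
\]
There are $O(vh/\omega)$ blocks, and $E\binom Nj\le(Cn\omega)^j/j!$. By the choice of $\eps$,
\[
(vh/\omega)(na^2\omega)^k\asymp v(nh^{\gamma_k})^k=1 .
\]
Since $vh/\omega\to\infty$, this also shows that $na^2\omega\to0$. Sum over blocks and average over the covariates and treatments. The squared Hellinger distance between the mixtures is $O(\epsilon_0^{2k})$, which is as small as we wish.

\emph{Type II.} On a cell, both $p$ and $pc=pc^\circ+\epsilon_0a\chi\sigma_j\psi$ are affine in $(\sigma_j,\zeta_j)$. So is the density of a trajectory whose $X_t$ lies in that cell. A block with fewer than $k$ observations therefore contributes to the mixture density a symmetric polynomial in the pairs, of degree less than $k$. Such a polynomial is a function of the sums $\sum_j\sigma_j^r\zeta_j^{r'}$ with $r+r'<k$, and these agree for the two lists. The two mixture densities thus coincide unless some block has at least $k$ observations. As $\omega\asymp n^{-1-\xi}$, that event has probability
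\[
O\{\omega^{-1}(n\omega)^k\}=O(n^{1+\xi-k\xi})\to0.
\]

In both types, Le Cam's inequality gives a risk of order at least $\eps$. This completes the proof of Theorem~\ref{main}.\qed

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Corollary~\ref{oracle}]
For $k\ge2$, solving $\gamma_k/(\alpha+2)+\rho/k<2+\rho$ for $D$ gives the $k$th expression in $D^*$. The same holds for the limits as $k\to\infty$. With the limit included, the supremum in \eqref{kappa} and the infimum in $D^*$ are attained. The expression for $k=2$ is $4+2\rho-2/(\alpha+2)$, so the condition $D/2<2+\rho$ is redundant. Theorem~\ref{main} now gives the first two claims.

For the last, the coefficient of $\rho$ is smallest at $k=2$, so it suffices to take $\rho=0$. At $D=4-2/(\alpha+2)$ we have $\gamma_2=2\alpha+4$. There $\gamma_3\le\gamma_2$ is equivalent to $4\alpha^2+3\alpha\ge6$, which holds for $\alpha\ge1$. Since $\gamma_k$ is concave in $1/k$, it follows that $\gamma_k\le\gamma_2$ for all $k\ge3$.
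\end{proof}

\begin{proof}[Proof of Theorem~\ref{margin}]
The proof of \eqref{pilot} used only bounded conditional densities, so $\wt c_u$ attains the upper bound. The lower bound $\delta_u$ was proved with constant later contrasts, and it still applies.

Suppose $1+D_t/2>2+D_u$. Use Type I with $\alpha$ small and $k$ large, so that $\kappa$ is arbitrarily close to $1+D_t/2$, and modify it as follows. Take $m=2k$ in Lemma~\ref{cells} and split each block into two blocks of $k$ cells. Under hypothesis $i$, the first carries list $i$ and the second carries list $1-i$. Remove the indicator from $W$. In \eqref{trans}, put the extra weight on the first family of blocks if $A_u=1$ and on the second if $A_u=-1$. Choose the term on $\mathcal B$, as before, so that under hypothesis 0 the conditional law of $c$ is the Lebesgue law of $c^\circ$. That term is again $O(\epsilon_0)+o(1)$.

Under hypothesis 1, the change \eqref{change} becomes $A_u(W/v)(U_1-U_0)$. It is bounded and averages to zero over $A_u$. The marginal law of $c_t$ is therefore the same under both hypotheses, with a constant density near zero. The other later contrasts are constant. The values of $\theta_u$ still differ by order $\eps$, and the Hellinger bound changes only by a constant factor.
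\end{proof}

\begin{proof}[Proof of Theorem~\ref{quant}]
Let $a_n$ be the order of the root mean squared error of $\wh V(\lambda)=\wh\theta_0$ in Section~\ref{sec:upper}, and use it as the mesh in Q.1. By A4 and Chebyshev's inequality, a grid point at distance at least $ja_n$ from $y^*_\tau$ is placed on the wrong side of $1-\tau$ with probability $O(j^{-2})$. The expected number of misplaced points is bounded, so $E|\wt y-y^*_\tau|=O(a_n)$.

For the contrast, compute $\wt y$ on half of the data and estimate $\theta_1(\wt y)$ on the other half. Directly from \eqref{kappa}, $\kappa_1(0)\le2+D_1$ and $\kappa_t(0)\le\kappa_t(D_1)$. Hence $K_0\le K_1$, and A4 gives the upper bound.

For the lower bounds, use the laws of Section~\ref{sec:lower} with $Y=(2R-1)Y'$, where $Y'$ is independent and uniform on $(0,1)$. This adds no information. For $|\lambda|<1$, every contrast is multiplied by $1-|\lambda|$, and
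\[
V(\lambda)=(1-|\lambda|)V(0)+\max(-\lambda,0).
\]
As $V(0)\in[1/4,3/4]$, the quantile $y^*_\tau$ stays in a compact subset of $(-1,1)$ and is a bi-Lipschitz function of $V(0)$. Thus A4 holds on a suitable interval, which an affine change of $Y$ maps to $\mathcal I$. The lower bound for $\theta_0$ transfers to $y^*_\tau$.

In each construction for $u=1$, the contrast changes on a set of vanishing probability, and $v\to0$. The difference in $V(0)$ between the hypotheses is then of smaller order than the difference in $\theta_1(0)$. So the lower bound also transfers to $\theta_1(y^*_\tau)=(1-|y^*_\tau|)\theta_1(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{eff}]
Choose $\kappa\in[7/4,2)$ larger than every $\kappa_t(0)$. Compute the pilots and the $\wh\Lambda_t$, with $\rho=0$, from the first $\lfloor n/\log n\rfloor$ trajectories. By Proposition~\ref{loss} and Lemma~\ref{decomp},
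\[
\sum_t\wh\Lambda_t(w_{1:t-1})=V(\lambda)-P(w_{1:T}R)+o_p(n^{-1/2}).
\]
Put $\wh V_t=\wh Q_t\{H_t,\pi_t(H_t)\}$ and $\wh V_{T+1}=R$. Let $\wh V(\lambda)$ be the sum above plus the average, over the remaining trajectories, of
\[
\wh V_1+\sum_tw_{1:t}\{\wh V_{t+1}-\wh Q_t(H_t,A_t)\}.
\]
Because $P\{w_{1:t}\wh Q_t(H_t,A_t)\}=P(w_{1:t-1}\wh V_t)$, this function has mean $P(w_{1:T}R)$. It is bounded. It converges in $L_2(P)$, in probability, to $\mathrm{IF}_\lambda+V(\lambda)$, since the $\wh Q_t$ and $\wt c_t$ are consistent and $\pr(c_t=0)=0$. Chebyshev's inequality, applied conditionally on the first part of the sample, proves (A).

For (B), let $\lambda_n\to y^*_\tau$ be nonrandom. Since $\pr(Y=y^*_\tau)=0$, backward induction shows that $Q_t$ and $c_t$ at $\lambda_n$ converge in $L_2(P)$ to their values at $y^*_\tau$. The preceding argument gives
\[
\wh V(\lambda_n)-V(\lambda_n)=n^{-1}\sum_i\mathrm{IF}_{y^*_\tau,i}+o_p(n^{-1/2}).
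\]
On the event \eqref{pilot}, $\wh V(\lambda)$ has mean squared error $O(1/n)$, uniformly over $\mathcal I$. As in the previous proof, $\wt y-y^*_\tau=O_p(n^{-1/2})$. With probability arbitrarily close to one, $\wt y$ is thus one of boundedly many nonrandom grid points. The expansion therefore holds at $\wt y$ and at $\wt y+n^{-1/4}$. It follows that $\wh S$ converges in probability to $V'(y^*_\tau)$, which is nonzero by A4. Substituting $V(\wt y)-1+\tau=V'(y^*_\tau)(\wt y-y^*_\tau)+o_p(n^{-1/2})$ in Q.2 proves (B).
\end{proof}

\end{document}
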